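# A Sharp Computational Threshold for Support Recovery of Geometrically Decaying Signals, Assuming LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

Known efficient methods for recovering the support of an $s$-sparse signal in $\mathbb R^d$ from noisy Gaussian measurements pay a factor $\ln d$ in sample size, which exhaustive search avoids at low noise. Assuming the hardness of learning with errors (LWE), we show that for geometrically decaying signals this factor is unavoidable, and we determine its leading constant. Let the squared magnitudes be $e^{-i/w}$ for $i\le s$, where $s\ge d^{\Omega(1)}$ and $Cw\ln w\le s\le (w\ln d)/C$ for a constant $C=C(\epsilon)$. Let the noise be a sufficiently small inverse polynomial. Then exhaustive search succeeds with $2s$ samples, and orthogonal matching pursuit succeeds with $(1+\epsilon)2w\ln d$. With $(1-\epsilon)2w\ln d$ samples, no polynomial-time algorithm finds even one index of the support, except with vanishing probability. We also give upper and lower bounds for general magnitudes. For flat signals these differ by a factor of order $\ln s$.

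## 1. Introduction

Locating the nonzero entries of a sparse vector from few linear measurements is a basic task in compressed sensing and variable selection. In the standard model we observe

$$y=A\bar x+\sigma\xi, \tag{1}$$

where $\bar x\in\mathbb R^d$ is $s$-sparse, and $A\in\mathbb R^{n\times d}$ and $\xi\in\mathbb R^n$ have independent $\mathcal N(0,1)$ entries. At low noise, $n=2s$ samples determine the support. The classical guarantees for the Lasso and for orthogonal matching pursuit (OMP) ask for about $2s\ln d$ (Wainwright, 2009; Fletcher & Rangan, 2012).

Shen & Li (2017), building on Bouchot et al. (2016), bounded the number of iterations that hard thresholding pursuit (HTP) takes to recover the support by $O(s\kappa\log\kappa)$, where $\kappa$ is the restricted condition number. Their aim was to treat arbitrary signals with neither the restricted isometry property (RIP) nor a relaxed sparsity. For Gaussian designs, RIP is what costs the factor $\ln d$. Their work therefore leads to a question about all algorithms: *for a given signal, how few samples suffice for support recovery in polynomial time?*

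Their proof suggests where to look. Its Lemma 19 compares an entry of $\bar x$ with the norm of the tail, and its Theorem 20 cuts the support into *folds* of comparable magnitude. We show that these quantities also govern the sample complexity of efficient recovery. For signals that decay steadily through many folds, they determine it up to a factor $1\pm\epsilon$.

### 1.1. Contribution

We attach two numbers $W$ and $V$ to the magnitudes of $\bar x$. Both measure the ratio between the energy of a tail and that of its leading entry: $W$ is the maximum ratio, and $V$ is essentially a harmonic mean. Suppose that $s$ is a small power of $d$ and that the noise is a small inverse polynomial fraction of the least magnitude.

- OMP succeeds with about $2W\ln d+O(s)$ samples (Prop. 2).
- Under LWE, no polynomial-time algorithm succeeds with fewer than about $2V\ln d$ samples (Theorem 4). This is the main new result.
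- For geometric decay over a long enough range, $V\approx W$. The two bounds then meet, far above the sample size that exhaustive search needs (Theorem 5).

The idea of the lower bound is as follows. Under LWE, Gaussian columns cannot be told apart from columns that, after scaling, lie very close to a hidden coarse lattice. For such a design, $y$ is essentially a lattice point. It carries only about $n\ln(\|\bar x\|/\bar x_{\min})$ nats, although the noise is far below $\bar x_{\min}$. The support carries about $s\ln d$ nats. For geometric decay the first quantity is about $ns/(2w)$, so the two balance at $n=2w\ln d$. This is exactly where greedy selection starts to work.

### 1.2. Related Work

Sparse regression is hard for worst-case designs (Natarajan, 1995; Zhang et al., 2014; Lin et al., 2026), and there is conditional hardness for correlated Gaussian designs (Buhai et al., 2024; Kelner et al., 2024). For independent Gaussian entries, evidence for a computational gap comes from the overlap gap property (Gamarnik & Zadik, 2022) and from low-degree polynomials (Bandeira et al., 2022). These results concern restricted classes of algorithms.

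The closest work is by Gupte et al. (2024). From lattice assumptions, they obtain hardness for ill-conditioned designs, and for essentially isotropic Gaussian designs when the solution is not identifiable. We know of no earlier reduction from a worst-case assumption that determines the leading constant of a computational threshold for model (1).

Several ingredients are borrowed:

- Replacing a random matrix by a lossy LWE matrix follows Goldwasser et al. (2010).
- Lifting torus samples to Gaussians follows Gupte et al. (2022); see also Bruna et al. (2021).
- Lemma 10 is a soft covering argument for a multiple-access channel (Steinberg, 1998), using fractional moments as in Hayashi (2006).
- That geometric power profiles let greedy decoders reach capacity is known from sparse superposition codes (Joseph & Barron, 2014); see also Fletcher et al. (2012).
- Prop. 2 refines the decoupling argument of Tropp & Gilbert (2007).

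**Notation.** We write $[s]=\{1,\dots,s\}$, use $\|\cdot\|$ for the Euclidean and spectral norms, and let $\varphi_v$ be the density of $\mathcal N(0,vI_n)$. The expression $a=e^{\pm\eta}b$ means $e^{-\eta}b\le a\le e^{\eta}b$. Limits are taken as $d\to\infty$. All proofs are in the appendix.

## 2. Problem Setup and Preliminary Results

A *profile* is a sequence $\mu_1\ge\dots\ge\mu_s>0$ with $s\ge2$. The signal $\bar x$ takes these values at $s$ uniformly random distinct positions, which form the support $S$. Algorithms may know $\mu$ and $\sigma$. Our upper bounds hold for any signs. The lower bounds extend to independent random signs, by flipping columns at random.

Define the tail energies

$$E_t=\sum_{i>t}\mu_i^2\quad(0\le t<s),\qquad\text{and by convention}\quad E_s=\frac{\mu_s^2}{16\pi\ln d}.$$

The *local width* at position $p$ is $W_p=E_{p-1}/\mu_p^2$. We set

$$W=\max_{p\in[s]}W_p,\qquad V=\min_{t\in[s]}\frac{t}{\ln(E_0/E_t)}. \tag{2}$$

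For $t<s$ we have $\ln(E_0/E_t)=-\sum_{p\le t}\ln(1-1/W_p)$, which is why $V$ behaves like a harmonic mean of the local widths.

### 2.1. Two Upper Bounds

Exhaustive search returns the $s$ columns whose span is closest to $y$.

**Proposition 1.** *If $n\ge2s$ and $\sigma\le\mu_s/(6d)$, then exhaustive search returns $S$ with probability at least $1-2e^{-s/2}$.*

OMP repeatedly selects the column whose inner product with the residual is largest in magnitude, and then refits by least squares on the selected columns.

**Proposition 2.** *There is an absolute constant $C_0$ such that the following holds for all $\epsilon\in(0,1)$. If $\sigma\le\epsilon^{3/2}\mu_s/240$ and*

$$n\ge\max\{\,2(1+\epsilon)W\ln(sd),\ C_0s/\epsilon^3\,\},$$

*then OMP returns $S$ after $s$ iterations with probability at least $1-2e^{-s/2}-(sd)^{-\epsilon/2}$.*

### 2.2. The Reduction

The problem $\mathrm{LWE}(N,q,\beta)$ with $n$ samples is to distinguish

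$$(B,\ Br/q+\beta g \bmod 1)\qquad\text{from}\qquad(B,\ u).$$

Here $B\in\mathbb Z_q^{n\times N}$, $r\in\mathbb Z_q^N$ and $u\in[0,1)^n$ are uniform, and $g\sim\mathcal N(0,I_n)$. We call the problem *$T$-hard* if no circuit of size $T$ achieves advantage $1/T$ using at most $T$ samples. We use either of two standard assumptions, each for $\sqrt N/q\le\beta\le1/3$.

**(A1)** For every constant $a$ and all large $N$, $\mathrm{LWE}(N,q,\beta)$ is $N^a$-hard whenever $q\le N^a$.

**(A2)** For some $\delta>0$ and all large $N$, it is $2^{N^\delta}$-hard whenever $q\le2^{N^\delta}$.

In this range of $\beta$, a distinguisher yields a quantum algorithm that approximates the length of the shortest vector of *every* $N$-dimensional lattice within a factor $\tilde O(N/\beta)$ (Regev, 2009; Peikert et al., 2017). Thus (A1) follows from the worst-case hardness of polynomial-factor approximation for polynomial-size quantum circuits.

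We allow algorithms to be nonuniform, since the profile is arbitrary. As is customary for LWE, we describe reductions over the reals and suppress the negligible error of working with polynomially many bits.

We consider two tasks, both weaker than support recovery:

- An algorithm *hits* the support if its output contains at least one element of $S$.
- A test *detects* the signal if it distinguishes $(A,y)$ from $(A,y')$, where $y'\sim\mathcal N(0,(E_0+\sigma^2)I_n)$ is independent of $A$.

The following reduction is unconditional.

**Proposition 3.** *Fix $\epsilon\in(0,1)$ and let $d$ be large enough in terms of $\epsilon$. Suppose that*

$$s\le d^{\epsilon^2/100},\qquad n\le2(1-\epsilon)V\ln d, \tag{3}$$

*and that $N\ln q\le s$ and $0<\beta\le\min\{1,\ \sigma/(\mu_ss^2\sqrt n)\}$. Suppose that an algorithm either hits the support with probability $\gamma$ using at most $d^{\epsilon^2/20}$ indices, or detects the signal with advantage $\gamma$. Then one call to it, with polynomial additional work, solves $\mathrm{LWE}(N,q,\beta)$ with $n$ samples and advantage at least $(\gamma-4/s)/(4d)$.*

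## 3. Main Results

Call a sequence $k=k(d)$ *admissible* in either of two cases:

- (A1) holds and $k\ge d^{a}$ for some constant $a>0$;
- (A2) holds and $\ln k/\ln\ln d\to\infty$.

Admissibility thus includes the hardness assumption. In both cases $\ln\ln d=o(\ln k)$.

**Theorem 4.** *Fix $\epsilon\in(0,1)$ and $c>0$. Assume that $s$ is admissible, $s\le d^{\epsilon^2/100}$, $\sigma\ge\mu_sd^{-c}$ and*

$$n\le2(1-\epsilon)V\ln d.$$

*Then every polynomial-time algorithm that outputs at most $d^{\epsilon^2/20}$ indices hits the support with probability $o(1)$. Every polynomial-time test detects the signal with advantage $o(1)$.*

For geometric decay this bound matches Prop. 2.

**Theorem 5 (Sharp threshold).** *For every $\epsilon\in(0,1)$ there is $C=O(\epsilon^{-3})$ such that the following holds for every fixed $c\ge2$. Let $\mu_i^2=e^{-i/w}$ for $i\in[s]$, where $s$ is admissible and*

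$$Cw\ln w\le s\le\frac{w\ln d}{C},\qquad \mu_sd^{-c}\le\sigma\le\mu_sd^{-2}.$$

*Put $n^*=2w\ln d$, so that $2s\le n^*/C$.*

1. *If $n\ge2s$, exhaustive search recovers $S$ with probability $1-o(1)$.*
2. *If $n\ge(1+\epsilon)n^*$, OMP recovers $S$ in $s$ iterations with probability $1-o(1)$.*
3. *If $n\le(1-\epsilon)n^*$, every polynomial-time algorithm that outputs at most $d^{\epsilon^2/80}$ indices hits $S$ with probability $o(1)$. Every polynomial-time test detects the signal with advantage $o(1)$.*

Under (A1), one may take $w=d^{\alpha}$ with $0<\alpha\le1/(2C^2)$ and $s=\lceil Cw\ln w\rceil$. Under (A2), the single choice $w=e^{\sqrt{\ln d}}$, $s=\lceil w(\ln d)^{3/4}\rceil$ works for every $\epsilon$. The threshold is then $(1\pm o(1))n^*$, while exhaustive search needs only $o(n^*)$ samples.

We turn to other signals. Following Shen & Li (2017), a fold starts at the largest entry not yet used and contains all remaining entries larger than $1/\sqrt2$ times that entry. Let $f$ be the size of the largest fold. Then $f/2\le W\le3f$ by Lemma 11, so at low noise OMP succeeds with $O(s+f\ln d)$ samples.

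**Theorem 6.** *Fix $\epsilon\in(0,1/3)$ and $c>0$. Assume that $W$ is admissible, $s\le d^{\epsilon^2/200}$ and $\sigma\ge\mu_1d^{-c}$. Every polynomial-time algorithm recovers $S$ with probability $o(1)$ in each of the following cases.*

1. *$n\le2(1-3\epsilon)f\ln d/\ln f$.*
2. *$n\le2(1-3\epsilon)W\ln d$, and $W_p\ge(1-\epsilon)W$ for at least $(4/\epsilon)W\ln W$ consecutive positions $p$.*

Case 2 shows that the term $2W\ln d$ in Prop. 2 is optimal whenever the width stays near its maximum for long enough. For flat signals, case 1 rules out about $2s\ln d/\ln s$ samples. In particular, under (A1) no constant multiple of $s$ samples suffices for all polynomial relations between $s$ and $d$.

**Remark (Noise).** The lower bounds cover noiseless responses rounded to a grid of mesh $h\ge\mu_1d^{-c}$. Adding noise of level $\sigma=\mu_1d^{-c-2}$ changes the rounded vector with probability $O(n\sigma/h+n\sigma/\mu_1)=o(1)$. Some limit on precision is necessary, because lattice reduction recovers signals with discrete rational values from one measurement when the noise is exponentially small in a polynomial of $d$ (Gamarnik & Zadik, 2018).

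**Remark (Recovery without RIP).** Let $k\ge3$ and $2k\le n\le d$. By (6) below and a union bound, with probability at least $1-d^{-k}$ every column of $A$ is at distance at least $d^{-2}$ from the span of any $k-1$ others. So with high probability the restricted condition number of order $k$ is polynomial in $d$.

Take $n=w\ln d$ and $\epsilon$ small in Theorem 5. It follows that, under (A1), no algorithm can guarantee recovery in time $\mathrm{poly}(d,\kappa)$ from only a condition number $\kappa$ of order $O(s)$ and a polynomial signal-to-noise ratio, even for Gaussian designs. The RIP-free rate in Prop. 1 of Shen & Li (2017) should be read accordingly. The factor $\zeta$ in their Lemma 17 vanishes when the support stops changing, so that rate applies only while HTP keeps moving.

## 4. Conclusion

Assuming LWE, we have located the polynomial-time threshold for support recovery of steadily decaying signals with Gaussian designs, in the stated ranges of sparsity and noise. A plain greedy pursuit attains it. For flat signals we do not reach the conjectured threshold of about $2s\ln d$: our lower bound is smaller by a factor of order $\ln s$. Closing that gap, and treating sparsity proportional to $d$, remain open.

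## References

Bandeira, A., El Alaoui, A., Hopkins, S., Schramm, T., Wein, A., and Zadik, I. The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. *NeurIPS*, 2022.

Bouchot, J.-L., Foucart, S., and Hitczenko, P. Hard thresholding pursuit algorithms: number of iterations. *Appl. Comput. Harmon. Anal.*, 2016.

Bruna, J., Regev, O., Song, M. J., and Tang, Y. Continuous LWE. *STOC*, 2021.

Buhai, R.-D., Ding, J., and Tiegel, S. Computational-statistical gaps for improper learning in sparse linear regression. *COLT*, 2024.

Davidson, K. and Szarek, S. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

Fletcher, A. and Rangan, S. Orthogonal matching pursuit: a Brownian motion analysis. *IEEE Trans. Signal Process.*, 2012.

Fletcher, A., Rangan, S., and Goyal, V. Ranked sparse signal support detection. *IEEE Trans. Signal Process.*, 2012.

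Gamarnik, D. and Zadik, I. High dimensional linear regression using lattice basis reduction. *NeurIPS*, 2018.

Gamarnik, D. and Zadik, I. Sparse high-dimensional linear regression: estimating squared error and a phase transition. *Ann. Statist.*, 2022.

Gentry, C., Peikert, C., and Vaikuntanathan, V. Trapdoors for hard lattices and new cryptographic constructions. *STOC*, 2008.

Goldwasser, S., Kalai, Y., Peikert, C., and Vaikuntanathan, V. Robustness of the learning with errors assumption. *ICS*, 2010.

Gupte, A., Vafa, N., and Vaikuntanathan, V. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. *FOCS*, 2022.

Gupte, A., Vafa, N., and Vaikuntanathan, V. Sparse linear regression and lattice problems. *TCC*, 2024.

Hayashi, M. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inf. Theory*, 2006.

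Joseph, A. and Barron, A. Fast sparse superposition codes have near exponential error probability for $R<C$. *IEEE Trans. Inf. Theory*, 2014.

Kelner, J., Koehler, F., Meka, R., and Rohatgi, D. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. *COLT*, 2024.

Lin, H., Mirrokni, V., and Woodruff, D. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

Natarajan, B. Sparse approximate solutions to linear systems. *SIAM J. Comput.*, 1995.

Peikert, C., Regev, O., and Stephens-Davidowitz, N. Pseudorandomness of Ring-LWE for any ring and modulus. *STOC*, 2017.

Regev, O. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 2009.

Shen, J. and Li, P. On the iteration complexity of support recovery via hard thresholding pursuit. *ICML*, 2017.

Steinberg, Y. Resolvability theory for the multiple-access channel. *IEEE Trans. Inf. Theory*, 1998.

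Tropp, J. and Gilbert, A. Signal recovery from random measurements via orthogonal matching pursuit. *IEEE Trans. Inf. Theory*, 2007.

Wainwright, M. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inf. Theory*, 2009.

Zhang, Y., Wainwright, M., and Jordan, M. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*, 2014.

## A. Technical Lemmas

In Lemmas 7–10, $d$ is large, $n,s\le d$ and $\eta=d^{-17}$. The profile is scaled so that $\mu_s^2=2\ln d$, which gives $E_s=1/(8\pi)$. We fix a lattice $\Lambda\supseteq\mathbb Z^n$ in which $\mathbb Z^n$ has index $D\le e^s$.

Let $p_l$ be the probability distribution on $\Lambda$ proportional to $\varphi_{\mu_l^2}$. For $T\subseteq[s]$, let $p_T$ be the convolution of the $p_l$ with $l\in T$, and let $P_T=\sum_{l\in T}\mu_l^2$. Thus $p_\emptyset$ is the point mass at $0$. Write $p=p_{[s]}$. We use the identity

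$$\varphi_a(u)\,\varphi_b(z-u)=\varphi_{a+b}(z)\,\varphi_{ab/(a+b)}\Big(u-\frac{a}{a+b}z\Big). \tag{4}$$

The first lemma lets us replace sums of wide Gaussians over $\Lambda$ by integrals.

**Lemma 7.** *For all $v\ge\ln d$ and $x\in\mathbb R^n$, we have $\sum_{z\in\Lambda}\varphi_v(z+x)=e^{\pm\eta}D$.*

*Proof.* For the lattice $\mathbb Z$, Poisson summation expresses the sum as $1+2\sum_{k\ge1}e^{-2\pi^2k^2v}\cos(2\pi kx)$, which is within $3d^{-19}$ of $1$. Taking the product over $n\le d$ coordinates gives $e^{\pm\eta}$ for $\mathbb Z^n$. Now sum over the $D$ cosets of $\mathbb Z^n$ in $\Lambda$. ∎

**Lemma 8.** *For $T\ne\emptyset$ and $z\in\Lambda$, we have $p_T(z)=e^{\pm2|T|\eta}\varphi_{P_T}(z)/D$. If $z\sim p_l$, then $\mathbb E\|z\|^2\le2n\mu_l^2$.*

*Proof.* Lemma 7 gives $p_l=e^{\pm\eta}\varphi_{\mu_l^2}/D$. If $a,b\ge2\ln d$, then $ab/(a+b)\ge\ln d$. So (4) and Lemma 7 give

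$$\sum_{u\in\Lambda}\varphi_a(u)\varphi_b(z-u)=e^{\pm\eta}D\varphi_{a+b}(z).$$

The first claim follows by induction on $|T|$.

Next, $\varphi_v(z)e^{\|z\|^2/(4v)}=2^{n/2}\varphi_{2v}(z)$. Hence $\mathbb E\,e^{\|z\|^2/(4\mu_l^2)}\le e^{2\eta}2^{n/2}\le e^{n/2}$, and Jensen's inequality gives the second claim. ∎

**Lemma 9.** *Let $z_l\sim p_l$ be independent, let $Y=\sum_lz_l$, and define*

$$I_T=\frac{p_{T^c}\big(\sum_{l\notin T}z_l\big)}{p(Y)}.$$

*For $0<\theta\le1/2$ and $|T|=t\ge1$, we have*

$$\mathbb E\,I_T^\theta\le2e^{\theta t}(E_0/E_t)^{\theta(1+\theta)n/2}.$$

*Proof.* Write $P=E_0$.

**Case I: $t<s$.** Let $a=P_T$ and $b=P_{T^c}$, so that $a+b=P$ and $b\ge E_t$. By Lemma 8,

$$\mathbb E\,I_T^\theta\le\frac{e^{4s\eta}}{D^2}\sum_{u,v\in\Lambda}\varphi_a(u)\,\varphi_b(v)^{1+\theta}\,\varphi_P(u+v)^{-\theta}.$$

In each coordinate pair $(u_i,v_i)$, the summand is a Gaussian function with precision matrix

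$$M=\begin{pmatrix}\frac1a-\frac\theta P&-\frac\theta P\\[2pt]-\frac\theta P&\frac{1+\theta}b-\frac\theta P\end{pmatrix},\qquad\det M=\frac{1-\theta^2a/P}{ab}>0.$$

For fixed $v$, it is a Gaussian in $u$ of variance $1/M_{11}\ge a\ge\ln d$. Its integral over $u$ is a Gaussian in $v$ of variance at least $1/M_{22}\ge b/2\ge\ln d$. We apply Lemma 7 to the two sums in turn and evaluate the integral:

$$\mathbb E\,I_T^\theta\le e^{6s\eta}\,(P/b)^{\theta n/2}\,(1-\theta^2a/P)^{-n/2}.$$

By concavity, $1-\theta^2a/P\ge(1-a/P)^{\theta^2}=(b/P)^{\theta^2}$. Since $e^{6s\eta}\le2$, the claim follows.

**Case II: $t=s$.** Here $I_T=1/p(Y)$. Lemmas 7 and 8 give

$$\mathbb E\,I_T^\theta=\sum_{z\in\Lambda}p(z)^{1-\theta}\le2D^\theta\int\varphi_P^{1-\theta}=2D^\theta(2\pi P)^{\theta n/2}(1-\theta)^{-n/2}.$$

Now use $(1-\theta)^{-1}\le4^\theta$, $D\le e^s$ and $8\pi P=E_0/E_s\ge1$. ∎

The next lemma is the crucial one. It shows that a design drawn from the lattice hides the support even from algorithms with unlimited time.

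**Lemma 10.** *Assume (3), with $d$ large in terms of $\epsilon$, and let $K=\lfloor d/s\rfloor$. Draw $\mathcal Z=(z_{l,j})_{l\in[s],j\in[K]}$ with independent entries $z_{l,j}\sim p_l$. Draw $J$ uniformly from $[K]^s$, and put $Y=\sum_lz_{l,J_l}$.*

1. *A randomized rule that sees $(\mathcal Z,Y)$ and outputs at most $d^{\epsilon^2/20}$ pairs includes some pair $(l,J_l)$ with probability at most $1/s$.*
2. *If $Y'\sim p$ is independent of $\mathcal Z$, then $(\mathcal Z,Y)$ and $(\mathcal Z,Y')$ are within total variation distance $1/s$.*

*Proof.* Let $\theta=\epsilon/2$. Define $I_T$ from the planted vectors $z_{l,J_l}$, and set

$$G=\sum_{T\ne\emptyset}K^{-|T|}I_T,\qquad\Delta=\mathbb E\,G^\theta.$$

By (2) and (3), $(1+\theta)\frac n2\ln(E_0/E_t)\le(1-\epsilon/2)\,t\ln d$ for every $t$. We also have $K\ge d/(2s)$, and there are at most $s^t$ sets of size $t$. Subadditivity of $x\mapsto x^\theta$ and Lemma 9 therefore give

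$$\Delta\le2\sum_{t\ge1}\Big(s\,(2es)^\theta d^{-\epsilon^2/4}\Big)^t\le d^{-\epsilon^2/5}. \tag{5}$$

The last step uses $s(2es)^\theta\le3d^{0.015\epsilon^2}$.

Call $J'\in[K]^s$ a *solution* if $\sum_lz_{l,J'_l}=Y$. Let $p_{\mathcal Z}$ be the law of $Y$ given $\mathcal Z$, so that $p_{\mathcal Z}(Y)$ is $K^{-s}$ times the number of solutions. Let $X$ be $K^{-s}$ times the number of solutions that agree with $J$ in at least one coordinate.

Let $\mathcal F$ denote $J$ together with the planted vectors. There are $(K-1)^{s-|T|}$ tuples that agree with $J$ exactly on $T$. Given $\mathcal F$, each is a solution with probability $p_{T^c}(\sum_{l\notin T}z_{l,J_l})$. Hence

$$\mathbb E\Big[\frac{X}{p(Y)}\,\Big|\,\mathcal F\Big]\le G,\qquad\mathbb E\Big[\frac{p_{\mathcal Z}(Y)}{p(Y)}\,\Big|\,\mathcal F\Big]\le1+G.$$

*Part 1.* Given $(\mathcal Z,Y)$, the tuple $J$ is uniform over the solutions. Let $J'$ be a conditionally independent copy of $J$. It agrees with $J$ somewhere with probability $\mathbb ER$, where $R=X/p_{\mathcal Z}(Y)\le1$. Observe that

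$$\mathbb E\,\frac{p(Y)}{p_{\mathcal Z}(Y)}=\mathbb E\sum_{z:\,p_{\mathcal Z}(z)>0}p(z)\le1.$$

The Cauchy–Schwarz and Jensen inequalities yield

$$\mathbb ER\le\mathbb ER^{\theta/2}\le\Big(\mathbb E\Big(\frac X{p(Y)}\Big)^\theta\Big)^{1/2}\Big(\mathbb E\Big(\frac{p(Y)}{p_{\mathcal Z}(Y)}\Big)^\theta\Big)^{1/2}\le\Delta^{1/2}.$$

Put $\pi_{l,j}=\Pr(J_l=j\mid\mathcal Z,Y)$. Then $\mathbb E\sum_{l,j}\pi_{l,j}^2$ is the expected number of agreements between $J$ and $J'$, which is at most $s\Delta^{1/2}$. An output $\hat S$ of size at most $m=d^{\epsilon^2/20}$ therefore contains a planted pair with probability at most

$$\mathbb E\sum_{(l,j)\in\hat S}\pi_{l,j}\le\sqrt{ms}\;\Delta^{1/4}\le d^{-\epsilon^2/50}\le1/s.$$

*Part 2.* By Jensen's inequality, the Kullback–Leibler divergence between the two laws satisfies

$$\mathbb E\ln\frac{p_{\mathcal Z}(Y)}{p(Y)}\le\mathbb E\ln(1+G)\le\frac1\theta\,\mathbb E\ln(1+G^\theta)\le\frac\Delta\theta.$$

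Pinsker's inequality and (5) bound the total variation distance by $\sqrt{\Delta/\epsilon}\le1/s$. ∎

The last lemma evaluates $V$ for the profiles we need.

**Lemma 11.**

1. *For every profile, $f/2\le W\le3f$. If $f\ge2$, the largest fold, regarded as a profile, has $V\ge(f-1)/\ln(32\pi f\ln d)$.*
2. *Fix $\epsilon\in(0,1/3)$, and let $\bar W=\bar W(d)$ satisfy $\ln\bar W/\ln\ln d\to\infty$. Let $\nu_1\ge\nu_2\ge\cdots$ be a finite or infinite positive sequence with tails $F_t=\sum_{i>t}\nu_i^2$. Suppose that $(1-\epsilon)\bar W\le F_{p-1}/\nu_p^2\le\bar W$ for all $p\le\ell$, where $\ell\ge(4/\epsilon)\bar W\ln\bar W$. Then for large $d$, the profile $(\nu_1,\dots,\nu_\ell)$ has $V\ge(1-2\epsilon)\bar W$.*

*Proof. Part 1.* At the first position of the largest fold, the local width is at least $f/2$. For any position $p$, the remainder of its fold has energy at most $f\mu_p^2$. The later folds have total energy at most $f\mu_p^2(1+\frac12+\frac14+\cdots)$. Hence $W\le3f$.

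Within one fold, squared magnitudes differ by a factor of at most $2$. So for the largest fold and $t<f$,

$$\ln(E_0/E_t)\le\ln\frac{f+t}{f-t}\le\frac{t\ln(2f)}{f-1},$$

where the second inequality follows from convexity in $t$. Finally, $\ln(E_0/E_f)\le\ln(2f)+\ln(16\pi\ln d)$.

*Part 2.* For $p\le\ell$, we have

$$1-\frac1{(1-\epsilon)\bar W}\le\frac{F_p}{F_{p-1}}\le e^{-1/\bar W}.$$

The truncated profile has $E_0\le F_0$. For $t<\ell$ it has $E_t=F_t-F_\ell\ge F_t(1-e^{-(\ell-t)/\bar W})$. Thus

$$\ln\frac{E_0}{E_t}\le\frac{(1+o(1))\,t}{(1-\epsilon)\bar W}-\ln\big(1-e^{-(\ell-t)/\bar W}\big).$$

For $1\le t\le\ell/2$, the last term is at most $2\bar W^{-2}=o(t/\bar W)$. For $\ell/2<t<\ell$, it is at most $\ln(\bar W+1)$. Passing from $t=\ell-1$ to $t=\ell$ adds $\ln(16\pi\ln d)=o(\ln\bar W)$. Since $\ln\bar W\le\epsilon t/(2\bar W)$ for $t\ge\ell/2$, we obtain

$$\frac1V\le\frac{1+o(1)}{\bar W}\Big(\frac1{1-\epsilon}+\frac\epsilon2\Big)\le\frac1{(1-2\epsilon)\bar W}.\qquad∎$$

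## B. Proofs for Section 2

### B.1. Proof for Prop. 1

*Proof.* We use the Chernoff bounds

$$\Pr(\chi_m^2\le um)\le(eu)^{m/2},\qquad\Pr(\chi_m^2\ge4m)\le e^{-m/2}. \tag{6}$$

Let $m=n-s\ge s$. The squared distance from $y$ to the span of $A_S$ is distributed as $\sigma^2\chi_m^2$. It exceeds $4\sigma^2m$ with probability at most $e^{-m/2}$.

Let $S'\ne S$ have size $s$. The vector $A_{S\setminus S'}\bar x_{S\setminus S'}+\sigma\xi$ is independent of $A_{S'}$ and has law $\mathcal N(0,vI_n)$ with $v\ge\mu_s^2$. So the squared distance from $y$ to the span of $A_{S'}$ is distributed as $v\chi_m^2$. The probability that it is at most $4\sigma^2m$ for some $S'$ is bounded by

$$d^s(4e\sigma^2/\mu_s^2)^{m/2}\le d^{s-m}(e/9)^{m/2}\le e^{-m/2}.\qquad∎$$

### B.2. Proof for Prop. 2

*Proof.* Put $\tau=\epsilon/24$ and $\delta=\tau^{3/2}/2$, so that $\sigma\le\delta\mu_s$. Let $\tilde A=[A_S,\xi]$. With probability at least $1-2e^{-s/2}$, its singular values lie within $2\sqrt{s+1}$ of $\sqrt n$ (Davidson & Szarek, 2001). For $C_0$ large enough, this implies

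$$\|\tilde A^\top\tilde A/n-I\|\le\delta. \tag{7}$$

**True columns.** Assume (7). Take any $T\subsetneq S$, and put $U=S\setminus T$ and $h=\|\bar x_U\|\ge\mu_s$. The least squares residual on $T$ is $r=\tilde Av$, where $v_U=\bar x_U$ and the last coordinate of $v$ is $\sigma$.

Let $g=\tilde A^\top r/n$. Then $\|g-v\|\le\delta\|v\|$ and $g_T=0$. Hence $\|v\|^2\le\delta^2\|v\|^2+(1+\delta^2)h^2$, and so $\|v\|\le(1+\delta)h$. It follows that

$$\|g-v\|\le\tau^{3/2}h,\qquad0<\|r\|\le(1+\delta)^{3/2}\sqrt n\,h. \tag{8}$$

Let $\lambda=(1-\tau)h/\sqrt W$. By the definition of $W$, the entries of $\bar x$ of magnitude at most $\lambda$ have total energy at most $W\lambda^2=(1-\tau)^2h^2$. So the set $H=\{j\in U:|\bar x_j|>\lambda\}$ satisfies $\|\bar x_H\|^2\ge\tau h^2$.

Suppose that $|g_j|<(1-\tau)\lambda$ for all $j\in H$. Then $|g_j-\bar x_j|>\tau|\bar x_j|$ on $H$, so $\|g-v\|>\tau^{3/2}h$. This contradicts (8). Writing $a_j$ for the $j$-th column of $A$, we conclude that

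$$\max_{j\in U}\frac{|\langle a_j,r\rangle|}{\|r\|}\ge\frac{n(1-\tau)\lambda}{(1+\delta)^{3/2}\sqrt n\,h}\ge(1-\tau)^3\sqrt{n/W}. \tag{9}$$

**False columns.** Run OMP with its choices restricted to $S$. The residuals $r^0,\dots,r^{s-1}$ of this run depend only on $\bar x$ and $\tilde A$. Conditionally on these, $\langle a_j,r^t\rangle/\|r^t\|$ is standard normal for each $j\notin S$. The probability that any of these variables reaches the right-hand side of (9) in magnitude is at most

$$sd\,\exp\Big(-\frac{(1-6\tau)n}{2W}\Big)\le(sd)^{1-(1-\epsilon/4)(1+\epsilon)}\le(sd)^{-\epsilon/2}.$$

Otherwise, by induction, unrestricted OMP follows the restricted run and adds a new element of $S$ in each iteration. ∎

### B.3. Proof for Prop. 3

*Proof.* Rescale $y$, $\mu$ and $\sigma$ so that $\mu_s^2=2\ln d$. This changes neither $V$ nor $\sigma/\mu_s$. Taking $t=s$ in (2) shows that $V\le s$, so $n\le d$. Let $K=\lfloor d/s\rfloor$. Distances between distributions below are in total variation.

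**Step 1: The construction.** The input is a family of $s(K+1)\le2d$ vectors $u_{l,j}\in[0,1)^n$, for $l\in[s]$ and $0\le j\le K$. Let $v_l=\mu_l^2-\beta^2\ge\ln d$. Draw $b_{l,j}$ from $u_{l,j}+\mathbb Z^n$ with probability proportional to $\varphi_{v_l}$. This can be done efficiently, one coordinate at a time (Gentry et al., 2008). Set $a_{l,j}=b_{l,j}/\sqrt{v_l}$.

The matrix $A$ consists of the columns $a_{l,j}$ with $j\ge1$ and $d-sK$ fresh Gaussian columns, in uniformly random order. Draw $J$ uniformly from $[K]^s$ and $\xi\sim\mathcal N(0,I_n)$, and put

$$y=\sum_l\mu_la_{l,J_l}+\sigma\xi,\qquad y'=\sum_l\mu_la_{l,0}+\sigma\xi.$$

Let $S$ be the set of positions of the columns $a_{l,J_l}$.

If $u_{l,j}$ has periodic density $\psi$, then by Lemma 7 applied to $\mathbb Z^n$, the density of $b_{l,j}$ is

$$\frac{\psi(b)\varphi_{v_l}(b)}{\sum_{k\in\mathbb Z^n}\varphi_{v_l}(b+k)}=e^{\pm\eta}\psi(b)\varphi_{v_l}(b). \tag{10}$$

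**Step 2: Uniform inputs.** If the inputs are independent and uniform, then $\psi=1$. Each $a_{l,j}$ is within distance $\eta$ of a standard Gaussian. So $(A,y,S)$ is within $2d\eta$ of model (1), and $(A,y')$ is within $2d\eta$ of the null model for detection.

**Step 3: LWE inputs.** Suppose instead that the inputs are LWE vectors with a common matrix $B$ and independent secrets and errors. Condition on $B$, and let $\Lambda=\mathbb Z^n+q^{-1}B\mathbb Z^N$. Its index satisfies $D\le q^N\le e^s$.

The vector $Br/q \bmod 1$ is uniform on $\Lambda/\mathbb Z^n$, so

$$\psi(b)=\frac1D\sum_{z\in\Lambda}\varphi_{\beta^2}(z-b).$$

By (4), (10) and Lemma 7, the density of $b_{l,j}$ is

$$e^{\pm2\eta}\sum_{z\in\Lambda}p_l(z)\,\varphi_{\beta^2v_l/\mu_l^2}\Big(b-\frac{v_l}{\mu_l^2}z\Big).$$

At a total cost of $4d\eta$, we may therefore assume that

$$\mu_la_{l,j}=\sqrt{1-\beta^2/\mu_l^2}\;z_{l,j}+\beta g_{l,j},$$

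where the $z_{l,j}\sim p_l$ and $g_{l,j}\sim\mathcal N(0,I_n)$ are all independent. Lemma 8 gives

$$\mathbb E\|\mu_la_{l,j}-z_{l,j}\|\le\frac{\beta^2}{\mu_l}\sqrt{2n}+\beta\sqrt n\le2\beta\sqrt n.$$

Let $Y=\sum_lz_{l,J_l}$ and $Y'=\sum_lz_{l,0}$. Shifting $\mathcal N(0,\sigma^2I_n)$ by a vector $\zeta$ moves it by a distance of at most $\|\zeta\|/(2\sigma)$. Condition on everything except $\xi$ and then average. Replacing $y$ by $Y+\sigma\xi$ costs at most $s\beta\sqrt n/\sigma\le1/s$. The same holds for replacing $y'$ by $Y'+\sigma\xi$.

After these replacements, $(A,y)$ is a function of the pair $(\mathcal Z,Y)$ of Lemma 10 and of independent randomness. The pair $(A,y')$ is the same function of $(\mathcal Z,Y')$. By Lemma 10, for every $B$:

- the algorithm hits $S$ with probability at most $2/s+4d\eta$;
- it distinguishes $(A,y)$ from $(A,y')$ with advantage at most $3/s+8d\eta$.

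**Step 4: The distinguisher.** The reduction knows $S$, so it can check whether the algorithm hits it. By Steps 2 and 3, this check separates uniform inputs from LWE inputs with advantage at least $\gamma-3/s$.

For a detection test, the acceptance probabilities on $(A,y)$ and $(A,y')$ differ by at least $\gamma-4d\eta$ under uniform inputs. They differ by at most $3/s+8d\eta$ under LWE inputs. So one of these two probabilities changes by at least $(\gamma-4/s)/2$ between the two kinds of input.

It remains to pass to a single LWE challenge $(B,u)$. Place $u$ at a uniformly random position in the input family. Fill the earlier positions with fresh LWE vectors for $B$, and the later positions with uniform vectors. The resulting differences telescope, so the advantage is divided by at most $2d$. ∎

## C. Proofs for Section 3

### C.1. Proof for Theorem 4

*Proof.* Take $N=\lceil\sqrt s\,\rceil$, $\beta=d^{-c-3}$ and $q=\lceil\sqrt N/\beta\rceil$. Since $\ln d=s^{o(1)}$, we have $N\ln q\le s$ for large $d$. Since $s,n\le d$, we have $\beta\le\sigma/(\mu_ss^2\sqrt n)$. Thus Prop. 3 applies.

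Suppose that a polynomial-time algorithm has success probability, or advantage, at least a constant $\gamma>0$ for infinitely many $d$. Then for infinitely many $N$, circuits of size $d^{O(1)}$ solve $\mathrm{LWE}(N,q,\beta)$ with advantage at least $\gamma/(8d)$, where $q=d^{O(1)}$.

If $s\ge d^a$, then $d^{O(1)}=N^{O(1)}$, which contradicts (A1). If $\ln s/\ln\ln d\to\infty$, then $d^{O(1)}=2^{N^{o(1)}}$, which contradicts (A2). ∎

### C.2. Proof for Theorem 5

*Proof.* Let $C=\max\{21/\epsilon,\ 4C_0/\epsilon^3\}$. Since $s\le w\ln d$ and $s$ is admissible, $\ln w/\ln\ln d\to\infty$. The hypothesis on $s$ also gives $\ln w\le(\ln d)/C^2$. So $s\le d^{\epsilon^2/400}$ for large $d$.

The infinite sequence with $\nu_i^2=e^{-i/w}$ has constant local width

$$\bar W=(1-e^{-1/w})^{-1}\in[w,\,w+1].$$

Our profile consists of its first $s$ terms, so $W\le w+1$.

Part 1 follows from Prop. 1.

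For part 2, apply Prop. 2 with $\epsilon/2$. For large $d$, its noise condition holds, and

$$2(1+\epsilon/2)(w+1)\ln(sd)\le(1+\epsilon)n^*,\qquad 8C_0s/\epsilon^3\le2Cs\le n^*.$$

For part 3, note that $s\ge(16/\epsilon)\bar W\ln\bar W$ for large $d$. Lemma 11 with $\epsilon/4$ gives $V\ge(1-\epsilon/2)w$. Hence

$$n\le(1-\epsilon)n^*\le2(1-\epsilon/2)V\ln d,$$

and Theorem 4 applies with $\epsilon/2$. ∎

### C.3. Proof for Theorem 6

*Proof.* Let $\mu'$ be a subsequence of $\mu$ of length $s'$, and put $d'=d-s+s'\ge d/2$. Given an instance with profile $\mu'$ and $d'$ columns, append $s-s'$ fresh Gaussian columns. Give them the remaining magnitudes of $\mu$, add their contribution to $y$, and shuffle all columns. The result is an instance with profile $\mu$ and $d$ columns. An algorithm that recovers its support hits the original support using at most $s$ indices.

In case 1, take $\mu'$ to be the largest fold. Lemma 11 gives $V(\mu')\ge(1-o(1))f/\ln f$.

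In case 2, take $\mu'$ to be the stated run of consecutive entries. Lemma 11, applied to the part of $\mu$ that begins with this run, gives $V(\mu')\ge(1-2\epsilon)W$.

In both cases $s'\ge W/3$ is admissible. For large $d$ we also have

$$s\le(d')^{\epsilon^2/100},\qquad \sigma\ge\mu'_{s'}(d')^{-c-1},\qquad n\le2(1-\epsilon)V(\mu')\ln d'.$$

Theorem 4, applied to $\mu'$ in dimension $d'$, completes the proof. ∎
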